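# Detecting Structural Changes in Nearly Saturated Multivariate Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian regression with $n$ observations, $p$ responses, a fixed number $M$ of predictors and an unrestricted error covariance matrix. The coefficients break at $s$ unknown dates. We ask how large the jump of a prescribed contrast must be, in Mahalanobis norm, for any test to detect it, and we answer for every $p$. Let $k=n-p-M(s+1)+1$. If $k\ge 2s$, the minimax rate is $\{p/(nk)\}^{1/4}$, the rate of Hotelling's test at known dates. If $1\le k<2s$, it jumps to $n^{s/k}$, although Hotelling's test at known dates is unaffected. If $k\le0$, no jump size suffices. Thus one additional response can raise the detection boundary from a constant to a power of $n$. The reason is that $s$-parameter additive Brownian motion hits points of $\mathbb R^k$ exactly when $k<2s$. A scan of Roy's largest root attains the boundary. For fixed $k$ we also find the order of the smallest size compatible with a given power. For $1\le k<2s$ we show that consistent dating of the breaks begins at the same threshold as detection.

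## 1 Introduction

Tests for a break in a multivariate mean or regression with unknown error covariance maximize a Hotelling-type statistic over candidate dates. Their fixed-dimensional theory is well developed; see Srivastava and Worsley (1986), James, James and Siegmund (1992) and Qu and Perron (2007). Li (2026) carried such scans into the regime $p/n\to\gamma\in(0,1)$, with no structure imposed on the covariance matrix. In that regime, the order of the detectable signal is the same whether or not the break dates are known.

These statistics remain defined until the responses have used up the residual degrees of freedom. This raises a question that the limit theory cannot answer: how many degrees of freedom must be left for the search over dates to cost nothing in rate? We show that the answer is two per break.

The model is
$$
Y_j=\beta_j^TX_j+\Sigma^{1/2}z_j,\qquad j=1,\dots,n,
$$
with $Y_j\in\mathbb R^p$, nonrandom $X_j\in\mathbb R^M$ and an unknown positive definite $\Sigma$. Fix $M,s\ge1$, a nonzero contrast $\theta\in\mathbb R^M$ and $\varepsilon\in(0,1/(s+1))$. With $B_0=0$ and $B_{s+1}=n$, the admissible dates are
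$$
\mathcal B=\{B\in\mathbb Z^s:\ B_i-B_{i-1}\ge\varepsilon n,\ i=1,\dots,s+1\}.
$$
We suppose that $\beta_j=\beta_{(i)}$ for $B_{i-1}<j\le B_i$, for some $B\in\mathcal B$. The size of the $i$th jump is
$$
\kappa_i=\big\|\Sigma^{-1/2}(\beta_{(i)}-\beta_{(i+1)})^T\theta\big\|.
$$
The hypotheses are
$$
H_0:\ \beta_j\text{ does not depend on }j,\qquad\qquad H_a(\kappa):\ \max_{i\le s}\kappa_i\ge\kappa .
$$
Under the alternative, some jumps may vanish, and changes outside the contrast are unrestricted.

Let $k=n-p-M(s+1)+1$. This is the number of denominator degrees of freedom of Hotelling's $F$-test when the dates are known. Our main result is that the minimax detection rate is
$$
\rho_n=\begin{cases}
\{p/(nk)\}^{1/4}, & k\ge 2s,\\
n^{s/k}, & 1\le k<2s,\\
\infty, & k\le0 .
\end{cases}\tag{1.1}
$$
For changes in a mean vector ($M=1$, $X_j=1$), the order of $\rho_n$ near saturation is as follows.

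| $n-p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| one break | $\infty$ | $n$ | $1$ | $1$ | $1$ | $1$ |
| two breaks | $\infty$ | $\infty$ | $n^2$ | $n$ | $n^{2/3}$ | $1$ |

Two lines of earlier work are related. The first is high-dimensional testing. Enikeeva and Harchaoui (2019) and Liu, Gao and Samworth (2021) obtained minimax rates for mean changes with known covariance. The latter also adapt to unknown covariance in Euclidean norm, under restrictions on the dimension or the spectrum. Li and Xu (2026) handle large $p$ by ridge regularization. Bai and Saranadasa (1996) quantified the loss of power of Hotelling's test as $p/n$ increases. The closest work is Li (2026), whose local power agrees with the first line of (1.1) when $p/n\to\gamma\in(0,1)$. That paper allows non-Gaussian errors, but gives no lower bound and does not cover $p/n\to1$.

The second line concerns hitting probabilities. It goes back to Dvoretzky, Erdős and Kakutani (1950) on intersections of Brownian paths. Multiparameter versions are due to Fitzsimmons and Salisbury (1989) and Khoshnevisan (1999), among others. Lee, Song, Xiao and Yuan (2022) treat eigenvalue collisions of matrix-valued Gaussian fields in the critical dimension. To our knowledge, the connection between these problems and break detection with unknown covariance is new, as is the transition at $k=2s$.

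We prove three things. First, (1.1) is the boundary over all tests, invariant or not, for general designs and every sequence $p=p_n$. Second, for fixed $k$ we determine the smallest attainable size up to constants, including a logarithmic law at $k=2s$. Third, for $1\le k<2s$ consistent dating has the same threshold as detection. For one mean change with $p=n-2$, the best dating error falls from order $n$ to zero as $\kappa$ passes order $n$.

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

Write $X=[X_1,\dots,X_n]$, $Y=[Y_1,\dots,Y_n]$ and
$$
N=n-M,\qquad d=N-p,\qquad q=Ms,\qquad\text{so that}\quad k=d-q+1 .
$$
In this section $k\ge1$. Let $P_0$ be the orthogonal projection of $\mathbb R^n$ onto $\mathcal V=\ker X$. Let $\Pi$ be the orthogonal projection onto
$$
\mathcal N=\ker X\cap\ker Y,
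$$
which has dimension $d$ almost surely.

For $a=(a_1^T,\dots,a_s^T)^T\in\mathbb R^q$, define the $n\times q$ matrix $C_B$ by
$$
(C_Ba)_j=\sum_{i=1}^s X_j^Ta_i\,1\{j\le B_i\}.
$$
Let $\mathcal S_B$ be the range of $P_0C_B$, and let the columns of $U_B$ be an orthonormal basis of it. When the true dates are $B$, the rows of $\mathbb E\,YP_0$ lie in $\mathcal S_B$.

**Motivation.** Let $S=n^{-1}YP_0Y^T$. For a unit vector $u\in\mathcal V$, the Wald statistic of Li (2026) satisfies
$$
u^TY^TS^{-1}Yu=n\,(1-\|\Pi u\|^2).
$$
So evidence for a break is a vector of $\mathcal S_B$ that is almost orthogonal to $\mathcal N$.

This gives a heuristic explanation of (1.1). For one mean change, the partial sums of an orthonormal basis of $\mathcal N$ resemble a $d$-dimensional Brownian bridge. A break of size $\kappa$ forces the bridge to pass within about $1/\kappa$ of the origin. When $d=1$, the bridge crosses zero with positive probability even under the null, and so imitates a very large break. When $d\ge2$, it avoids the origin. In general, the choice of a direction in $\mathcal S_B$ absorbs $q-1$ of the $d$ dimensions. The $s$ dates then drive an additive Brownian motion in the remaining $k$.

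**Proposed Methodology.** The test statistic is
$$
R=\min_{B\in\mathcal B}\lambda_{\min}(U_B^T\Pi U_B),
$$
which is equivalent to a scan of the largest-root statistic of Roy (1953). We reject when $R<\xi(\alpha)$, where $\xi(\alpha)$ is the null $\alpha$-quantile of $R$. To date the breaks, we use
$$
g_i(B)=\min\{\|\Pi C_Ba\|:\ \theta^Ta_i=1\},\qquad
\widehat B\in\operatorname*{arg\,min}_{B\in\mathcal B}\ \max_{i\le s}g_i(B).
$$

**Remark 2.1.** Under $H_0$ with Gaussian errors, $\mathcal N$ is uniformly distributed over the $d$-dimensional subspaces of $\mathcal V$. Hence $\xi(\alpha)$ can be simulated from $X$ and $p$ alone, and the test has level $\alpha$ in finite samples.

**Remark 2.2.** If $M=s=1$, then $\mathcal S_B$ is spanned by Li's contrast vector for the split $B$. Our test is then Li's single-break scan with an exact critical value. Theorem 3.2 shows that this scan is rate-optimal for every $p\le n-2$.

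## 3 Asymptotic Theory

We let $n\to\infty$ with $M,s,\theta,\varepsilon$ fixed, under two conditions.

**C1** *Gaussian errors.* The $z_j$ are independent $N(0,I_p)$ vectors.

**C2** *Regular design.* We have $\max_j\|X_j\|\le K_0$. For each $r>0$ there is $c_r>0$ such that, for large $n$, every interval $I$ of at least $rn$ indices satisfies $\lambda_{\min}(\sum_{j\in I}X_jX_j^T)\ge c_rn$.

Condition C2 is Li's segmentwise regularity condition, required at every trimming level. The design need not converge. For $k\ge1$ and $x\ge1$, define
$$
\psi(x)=\begin{cases}1,&k<2s,\\ \log(ex),&k=2s,\\ x^{k-2s},&k>2s,\end{cases}
\qquad\qquad \Psi_n(x)=\psi(x)+\frac{x^k}{n^s}.
$$

### 3.1 Bounds on the Null Distribution

**Theorem 3.1.** *Assume C1, C2 and $H_0$.*

*(a) For each fixed $k\ge1$ there is $K$ such that, for large $n$ and all $x\ge1$,*
$$
\mathbb P(nR\le x^{-2})\le K/\Psi_n(x).
$$

*(b) There is $K$ such that, for large $n$ and all $p$ with $k\ge1$,*
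$$
\mathbb E\,|R-d/N|\le K\sqrt{\min(p,d)}\,/N .
$$

### 3.2 Minimax Power

The size of a test is its supremum rejection probability over $H_0$. Its power at $\kappa$ is its infimum rejection probability over $H_a(\kappa)$. Let $\operatorname{Risk}_n(\kappa)$ be the infimum of $\text{size}+1-\text{power}$ over all tests, randomized ones included.

**Theorem 3.2.** *Assume C1 and C2. For arbitrary sequences $p_n\ge1$ and $\kappa_n\in(0,\infty)$,*
$$
\operatorname{Risk}_n(\kappa_n)\to0\quad\Longleftrightarrow\quad \kappa_n/\rho_n\to\infty .
$$
*In that case, the test $R<\xi(\alpha)$ has power tending to one for every fixed $\alpha\in(0,1)$.*

For bounded $k$, more can be said. Let $\alpha_n^*(\kappa,\omega)$ be the infimum of the sizes of all tests whose power at $\kappa$ is at least $\omega$.

**Theorem 3.3.** *Assume C1 and C2, and fix $k\ge1$ and $\omega\in(0,1)$. There are $c,K>0$ such that, for large $n$ and all $\kappa\ge1$,*
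$$
\frac{c}{\Psi_n(\kappa)}\le\alpha_n^*(\kappa,\omega)\le\frac{K}{\Psi_n(\kappa)}.
$$
*The upper bound is achieved by rejecting for small $R$.*

**Remark 3.1.** If $k<2s$, the attainable size stays bounded away from zero over the whole range $1\le\kappa\le n^{s/k}$. If $k=2s$, it decays only like $1/\log(e\kappa)$ on that range. If $k>2s$, it decays polynomially.

### 3.3 Change-Point Localization

Dating every break requires every jump to be large. Let $H_a^+(\kappa)$ be the set of models with $\min_i\kappa_i\ge\kappa$.

**Theorem 3.4.** *Assume C1 and C2, and fix $k$ with $1\le k<2s$.*

*(a) If $\kappa_n/n^{s/k}\to0$, then for every estimator $\widetilde B$ and every sequence $r_n\to0$,*
$$
\inf_{H_a^+(\kappa_n)}\mathbb P(\|\widetilde B-B\|_\infty\le r_nn)\to0 .
$$

*(b) If $\kappa_n/n^{s/k}\to\infty$, then $\|\widehat B-B\|_\infty/n\to0$ in probability, uniformly over $H_a^+(\kappa_n)$. If moreover $M=s=1$ and $X_j=1$, then $\mathbb P(\widehat B=B)\to1$ uniformly.*

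## 4 Discussion

With known dates, one denominator degree of freedom is enough to detect every diverging jump. With $s$ unknown dates, exactly $2s$ are needed. Beyond that point the search over dates does not affect the rate. The threshold is the same for all designs satisfying C2.

The lower bounds use ill-conditioned covariance matrices. They therefore do not conflict with methods that work for $p>n$ under spectral assumptions. They apply to every error class that contains the Gaussian law. The upper bounds are proved only for Gaussian errors, since they use rotational invariance. We have not determined sharp constants, treated a growing number of breaks, or studied localization for $k\ge2s$.

## Appendix A Mathematical Notation

1. The letters $c$ and $K$ denote positive constants that may change between occurrences. They may depend on quantities declared fixed, but not on $n$, $\kappa$ or the unknown parameters. We always take $n$ large.
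2. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The projection onto a subspace $\mathcal T$ is $P_{\mathcal T}$.
3. We put $Q=X^T(XX^T)^{-1/2}$, so that $P_0=I-QQ^T$, and $F_B=n^{-1/2}P_0C_B$.
4. A *standard Gaussian* matrix has independent $N(0,1)$ entries. A *uniform projection* projects onto a uniformly distributed subspace of $\mathcal V$.
5. For fixed $k\ge1$ and $b\ge1$, uniformly in $x\ge1$,
$$
\int_0^b t^{s-1}(x^{-2}+t)^{-k/2}\,dt\asymp\psi(x),\qquad \psi(bx)\asymp\psi(x),\qquad\Psi_n(bx)\asymp\Psi_n(x).\tag{A.1}
$$

## Appendix B Technical Lemmas

**Lemma B.1.** *(a) For $B,B'\in\mathcal B$, we have $c\|a\|\le\|F_Ba\|\le K\|a\|$, the entries of $F_B$ are $O(n^{-1/2})$, and*
$$
\|F_B-F_{B'}\|^2+n^{-1/2}\|Q^T(C_B-C_{B'})\|\le K\|B-B'\|_\infty/n .
$$

*(b) There are an integer $L\in[cn,n]$, dates $B(\nu)\in\mathcal B$ indexed by $\nu\in\{1,\dots,L\}^s$, and a fixed ball $\mathcal A\subset\mathbb R^q$ with the following properties. Every $a\in\mathcal A$ has $\min_i\theta^Ta_i\ge1$. Also, $\|\nu-\nu'\|_\infty\le\|B(\nu)-B(\nu')\|_\infty$. Finally, for $a,a'\in\mathcal A$,*
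$$
\|F_{B(\nu)}a-F_{B(\nu')}a'\|^2\ge c\,\big(\|a-a'\|^2+\|\nu-\nu'\|_1/n\big).
$$

*Proof.* (a) Write $P_0C_Ba=C_Ba+X^Tb$. On the $l$th segment, this vector has entries $X_j^Tb_l$, where $b_l=b+\sum_{i\ge l}a_i$. Since $a_l=b_l-b_{l+1}$, Condition C2 gives
$$
\|P_0C_Ba\|^2\ge cn\sum_l\|b_l\|^2\ge cn\|a\|^2 .
$$
The other bounds hold because $C_B$ has bounded entries, $Q$ has entries $O(n^{-1/2})$, and $C_B-C_{B'}$ has at most $s\|B-B'\|_\infty$ nonzero rows.

(b) Let $w=\{1/(s+1)-\varepsilon\}/4$, and consider the windows $I_i=\{j:|j/n-i/(s+1)|\le w\}$ for $i\le s$. Each of the $s+1$ complementary gaps contains at least $\varepsilon n$ indices.

The terms $(\theta^TX_j)^2$ are bounded and sum to at least $cn$ over $I_i$. Hence $I_i$ contains $L\ge cn$ indices $j_{i,1}<\dots<j_{i,L}$ at which $|\theta^TX_j|\ge c$. Put $B_i(\nu)=j_{i,\nu_i}$. Centre $\mathcal A$ at the vector whose blocks all equal $2\theta/\|\theta\|^2$. For a small fixed radius, $\theta^Ta_i\ge1$ and $|a_i^TX_{j_{i,l}}|\ge c$ throughout $\mathcal A$.

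Let $B=B(\nu)$ and $B'=B(\nu')$, and write
$$
f=P_0(C_Ba-C_{B'}a')=C_Ba-C_{B'}a'+X^Tb .
$$
The argument of (a), applied on the gaps, gives $\|f\|^2\ge cn(\|a-a'\|^2+\|b\|^2)$. It follows that
$$
\|(C_B-C_{B'})a\|\le\|f\|+\|C_{B'}(a-a')\|+\|X^Tb\|\le K\|f\|.
$$
The vector on the left has at least $\|\nu-\nu'\|_1$ entries of modulus at least $c$. The two lower bounds on $\|f\|$ prove the claim. ∎

**Lemma B.2.** *Let $\Pi$ be a uniform projection of rank $D<N$. For a unit vector $u\in\mathcal V$,*
$$
\|\Pi u\|^2\sim\operatorname{Beta}\big(D/2,(N-D)/2\big),\qquad \mathbb E\|\Pi u\|^{2l}\le K_l(D/N)^l .
$$
*For fixed $D$, any $D$ coordinates of a uniform unit vector in $\mathbb R^N$ have joint density at most $KN^{D/2}$. Consequently,*
$$
\mathbb E\exp(-\|\Pi w\|^2)\le K(1+\|w\|^2/N)^{-D/2},\qquad w\in\mathcal V .
$$

*Proof.* The variable $\|\Pi u\|$ is distributed as the norm of $D$ such coordinates. Their density is $(1-\|x\|^2)_+^{(N-D-2)/2}$ times a constant, which is $O(N^{D/2})$ for fixed $D$. The moments are $\prod_{i=0}^{l-1}(D+2i)/(N+2i)$. The last expectation is at most $1$, and the density bound shows that it is at most $K(N/\|w\|^2)^{D/2}$. ∎

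**Lemma B.3.** *Let $k\ge1$, and let $B$ be the true dates. For each $i$ there is a variable $T_i$, distributed as a ratio $\chi^2_p(\lambda_i)/\chi^2_k$ of independent variables, such that*
$$
\lambda_i\ge cn\kappa_i^2,\qquad R\le\frac1{1+T_i},\qquad g_i(B)^2\le\frac{Kn}{1+T_i}.
$$
*For fixed $k$, we have $n\kappa_i^2/T_i=O_P(1)$ uniformly over $\kappa_i\ge1$.*

*Proof.* Put $U=U_B$ and $E=Y(P_0-UU^T)Y^T$. The matrix $E$ is central Wishart with $N-q\ge p$ degrees of freedom, and is independent of $YU$. Since $\Pi=P_0-P_0Y^T(YP_0Y^T)^{-1}YP_0$, the Woodbury identity gives
$$
(U^T\Pi U)^{-1}=I_q+U^TY^TE^{-1}YU.\tag{B.1}
$$
Let $e\in\mathbb R^q$ have $i$th block $\theta$ and all other blocks zero, and set $h=P_0C_B(C_B^TP_0C_B)^{-1}e$. Then $\mathbb E\,Yh=(\beta_{(i)}-\beta_{(i+1)})^T\theta$, and $\|h\|^2\asymp1/n$ by Lemma B.1(a).

Define $T_i=h^TY^TE^{-1}Yh/\|h\|^2$. By the distribution of Hotelling's statistic (Anderson, 2003, Section 5.2), $T_i$ is distributed as $\chi_p^2(\lambda_i)/\chi^2_{N-q-p+1}$ with $\lambda_i=\kappa_i^2/\|h\|^2$.

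The largest eigenvalue of (B.1) is at least $1+T_i$, which bounds $R$. Also by (B.1),
$$
g_i(B)^{-2}=e^T(C_B^T\Pi C_B)^{-1}e=\|h\|^2(1+T_i).
$$
The last claim follows because $\chi^2_p(\lambda)$ dominates $(\sqrt\lambda+z)^2$ with $z\sim N(0,1)$. ∎

The next estimate belongs to the potential theory of additive Brownian motion. Its proof follows the method of Khoshnevisan (1999).

**Lemma B.4.** *Let $w(t)=\sum_{i=1}^sw_i(t_i)$, where the $w_i$ are independent standard Brownian motions in $\mathbb R^k$. For $0<\delta\le1$, the $\delta$-neighbourhood of $w([0,1]^s)$ has expected volume at most $K/\psi(1/\delta)$.*

*Proof.* Let $\mathcal F_t=\sigma\{w_i(v):v\le t_i,\ i\le s\}$. Cairoli's inequality (Khoshnevisan, 2002, Chapter 1) states that every $J\in L^2$ satisfies
$$
\mathbb E\sup_{t\in\mathbb Q_+^s}\mathbb E(J\mid\mathcal F_t)^2\le4^s\,\mathbb EJ^2 .
$$
Let $\varphi_v$ be the $N(0,vI_k)$ density, and put $J(x)=\int_{[0,2]^s}\varphi_{\delta^2}(x-w(t))\,dt$. By (A.1),
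$$
\int\mathbb EJ(x)^2\,dx=\iint\varphi_{2\delta^2+\|t-t'\|_1}(0)\,dt\,dt'\le K\psi(1/\delta).
$$
If $x$ lies in the neighbourhood, some rational $t\in[0,1]^s$ has $\|x-w(t)\|\le2\delta$. For this $t$,
$$
\mathbb E(J(x)\mid\mathcal F_t)\ge\int_{[0,1]^s}\varphi_{\delta^2+\|v\|_1}(x-w(t))\,dv\ge c\,\psi(1/\delta).
$$
So $x$ lies in the neighbourhood with probability at most $K\,\mathbb EJ(x)^2/\psi(1/\delta)^2$. Integrate over $x$. ∎

The last lemma lets us bound all tests by regressing some responses on the others. It is a form of the classical triangular reduction of Hotelling's problem; see Giri, Kiefer and Stein (1963).

Let $d\ge0$, $1\le m\le p$ and $D=d+m$. Let $Y^\circ$ be a standard Gaussian $(p-m)\times n$ matrix. Let $H=H(Y^\circ)$ be a $D\times n$ matrix whose rows are an orthonormal basis of $\mathcal V\cap\ker Y^\circ$. Then $H^TH$ is a uniform projection of rank $D$. In the *reduced experiment* we observe $Y^\circ$ and
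$$
y=HC_B\Theta+\sigma Z\in\mathbb R^{D\times m}.\tag{B.2}
$$
Here $Z$ is an independent standard Gaussian matrix, and $\Theta\in\mathbb R^{q\times m}$ has blocks $\Theta_i\in\mathbb R^{M\times m}$.

**Lemma B.5.** *Fix $n$. There are parameter-free randomized maps from $(Y^\circ,y)$ to $\mathbb R^{p\times n}$, indexed by $\tau$, with the following property. For each $(B,\Theta,\sigma)$, the law of the output is within total variation $o(1)$, as $\tau\to\infty$, of a mixture of laws from the original model. All laws in the mixture have dates $B$ and $\kappa_i=\|\Theta_i^T\theta\|/\sigma$. They satisfy $H_0$ when $\Theta=0$.*

*Proof.* Let $\widetilde X=[X^T,Y^{\circ T}]$, which has full column rank almost surely. Take $Y^\circ$ as the first $p-m$ responses. As the last $m$, take the columns of
$$
\widetilde X\Gamma+C_B\Theta+\sigma Z',\tag{B.3}
$$
with $Z'$ an independent standard Gaussian $n\times m$ matrix. For each $\Gamma$ this is an instance of the original model. Its jumps lie in the last $m$ coordinates, and the corresponding block of $\Sigma^{-1}$ is $\sigma^{-2}I_m$. So $\kappa_i$ is as claimed.

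Now give $\Gamma$ independent $N(0,\tau^2)$ entries. The matrix (B.3) equals $H^Ty+\widetilde X(\Gamma+\Gamma')$, where $y$ follows (B.2) with $Z=HZ'$. The matrix $\Gamma'$ is a function of $(Y^\circ,Z')$ and does not involve $\tau$.

Define the map to output $Y^\circ$ and $H^Ty+\widetilde X\Gamma$, with $\Gamma$ freshly drawn. Given $(Y^\circ,Z')$, the total variation between $\Gamma+\Gamma'$ and $\Gamma$ tends to zero as $\tau\to\infty$. Dominated convergence completes the proof. ∎

Compose any procedure with these maps and let $\tau\to\infty$. This shows that Bayesian lower bounds for (B.2) are minimax lower bounds in the original model. We derive them by the second-moment method (Ingster and Suslina, 2003).

## Appendix C Proof of Theorem 3.1

### C.1 Reduction to a Gaussian field

Fix $k$, and let $G$ be a standard Gaussian $d\times n$ matrix. Realize $\Pi$ as the projection onto the row space of $GP_0$. By rotational invariance, $\Pi$ is independent of $GP_0G^T$.

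The event $\operatorname{tr}(GP_0G^T)\le2dn$ has probability at least $1/2$. On it, $\|Gu\|^2\le2dn\|\Pi u\|^2$ for all $u\in\mathcal V$. Therefore
$$
\mathbb P(nR\le x^{-2})\le2\,\Phi(K/x),\qquad\text{where}\quad \Phi(\eta)=\mathbb P\Big(\min_{B\in\mathcal B}\min_{\|a\|=1}\|GF_Ba\|\le\eta\Big).
$$
Part (a) is trivial for bounded $x$. By (A.1), it suffices to prove that, for small $\eta$,
$$
\Phi(\eta)\le Kn^s\eta^k\qquad\text{and}\qquad\Phi(\eta)\le K/\psi(1/\eta).\tag{C.1}
$$

For the first bound, fix $B$. If $\|GF_Ba\|\le\eta$ for a unit vector $a$, then the standard Gaussian $d\times q$ matrix $GU_B$ has a singular value at most $K\eta$. One of its columns then lies within $K\eta$ of the span of the others. Each such distance has the $\chi_k$ law, so this has probability at most $K\eta^k$. Now sum over $B$.

The second bound is trivial for $k<2s$. We prove it for $k\ge2s$.

### C.2 A hitting-probability bound

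Put $r=\eta^{3/2}$. Partition $\mathcal B$ by cubes of side $rn$ into at most $Kr^{-s}$ nonempty cells. Choose at most $Kr^{-(q-1)/2}$ unit vectors $a^0$ such that every unit vector is a multiple of some $a^0+b$ with $b\perp a^0$ and $\|b\|\le\sqrt r$.

Fix a cell and a vector $a^0$. We bound the probability that
$$
\|GF_B(a^0+b)\|\le2\eta\quad\text{for some $B$ in the cell and some such $b$.}\tag{C.2}
$$

*Linearization.* Let $B^0$ be the coordinatewise minimum of the cell. It belongs to $\mathcal B$, which is closed under coordinatewise minima. Let $I$ be the union of the disjoint intervals $(B_i^0,B_i^0+rn]$. Split $G=G_I+G_{I^c}$ according to whether the column index is in $I$. Then
$$
GF_B=\Xi+\Xi_I+W_B-n^{-1/2}GQQ^T(C_B-C_{B^0}),
$$
where
$$
\Xi=G_{I^c}F_{B^0},\qquad \Xi_I=G_IF_{B^0},\qquad W_B=n^{-1/2}G_I(C_B-C_{B^0}).
$$
By Lemma B.1(a), $GF_B(a^0+b)$ differs from $(\Xi+\Xi_I+W_B)a^0+\Xi b$ by at most
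$$
\sqrt r\,\big(\|\Xi_I\|+\max_B\|W_B\|\big)+Kr\|GQ\|.\tag{C.3}
$$
The entries of $\Xi_I$ have variance at most $Kr$. Those of $W_B$ are partial sums of independent centred Gaussians with total variance at most $Kr$. The matrix $GQ$ is standard Gaussian. By Gaussian tail bounds and Lévy's maximal inequality, (C.3) exceeds $\eta$ with probability at most
$$
Ke^{-c\eta^2/r^2}=Ke^{-c/\eta}.
$$

Put $\Xi'=\Xi(I_q-a^0a^{0T})$. Outside the exceptional event, (C.2) forces $-(\Xi+\Xi_I)a^0$ to lie in
$$
\mathcal D=\{W_Ba^0+\Xi'b+e:\ B\text{ in the cell},\ \|b\|\le\sqrt r,\ \|e\|\le3\eta\}\subset\mathbb R^d .
$$

*From probability to volume.* The matrix $\Xi$ is independent of $G_I$. Its rows are independent Gaussian vectors whose covariance is at least $F_{B^0}^TF_{B^0}-KrI_q\succeq cI_q$. Hence, given $(G_I,\Xi')$, the vector $\Xi a^0$ has density at most $K$. Both $\Xi_I$ and $\mathcal D$ are functions of $(G_I,\Xi')$. So (C.2) has probability at most
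$$
K\,\mathbb E\operatorname{Vol}(\mathcal D)+Ke^{-c/\eta}.
$$

*The volume.* Condition on $\Xi'$. Choose a $(q-1)$-dimensional subspace $\mathcal L\subset\mathbb R^d$ containing its range. Then $\dim\mathcal L^\perp=k$. The components of the process $B\mapsto W_Ba^0$ in $\mathcal L$ and $\mathcal L^\perp$ are conditionally independent.

The projection of $\mathcal D$ on $\mathcal L$ lies in a ball of radius
$$
\sqrt r\,\|\Xi'\|+\max_B\|P_{\mathcal L}W_Ba^0\|+3\eta .
$$
The unconditional $(q-1)$th moment of this radius is at most $Kr^{(q-1)/2}$.

The process $P_{\mathcal L^\perp}W_Ba^0$ has the conditional law of $\sum_iw_i(v_i(B_i))$, with $w_i$ as in Lemma B.4 and
$$
v_i(B_i)=n^{-1}\sum_{B_i^0<j\le B_i}(X_j^Ta_i^0)^2\le K_0^2r .
$$
By Brownian scaling and Lemma B.4, the projection of $\mathcal D$ on $\mathcal L^\perp$ has conditional expected volume at most $Kr^{k/2}/\psi(\sqrt r/\eta)$.

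The set $\mathcal D$ lies in the product of its two projections, and $\sqrt r/\eta=\eta^{-1/4}$. Thus
$$
\mathbb E\operatorname{Vol}(\mathcal D)\le Kr^{(q-1+k)/2}/\psi(\eta^{-1/4}).
$$
Summing over the cells and the vectors $a^0$ gives
$$
\Phi(\eta)\le\frac{Kr^{k/2-s}}{\psi(\eta^{-1/4})}+Kr^{-s-q}e^{-c/\eta}.
$$
The right side is $O(1/\log(1/\eta))$ if $k=2s$, and $O(\eta^{k-2s})$ if $k>2s$. This proves (C.1) and part (a).

### C.3 Uniform concentration

Let $m=\min(p,d)$, and let $\mathcal U$ be the set of unit vectors in $\bigcup_B\mathcal S_B$. Then $R=\min_{u\in\mathcal U}u^T\Pi u$. By Lemma B.1(a), $\mathcal U$ can be covered by $K\delta^{-(2s+q)}$ balls of radius $\delta\le1$.

Write $\Pi$ in an orthonormal basis of $\mathcal V$. Given $\Pi_{11}$, the rest of its first row is uniform on a sphere of squared radius $\Pi_{11}(1-\Pi_{11})$. Applying Lemma B.2 to $\Pi$ and to $P_0-\Pi$ gives $\mathbb E|\Pi_{12}|^{2l}\le K_l(m/N^2)^l$.

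For unit vectors $u$ and $v$, the vectors $u-v$ and $u+v$ are orthogonal. Therefore
$$
\|u^T\Pi u-v^T\Pi v\|_{L^{2l}}=\|(u-v)^T\Pi(u+v)\|_{L^{2l}}\le K_l\frac{\sqrt m}{N}\,\|u-v\| .
$$
We use the following entropy bound (van der Vaart and Wellner, 1996, Theorem 2.2.4). If a separable process has $L^{2l}$ increments at most $A\|u-v\|$, its expected oscillation is at most $K_lA$ times the integral, up to the diameter, of the covering number raised to the power $1/(2l)$. Taking $l=2s+q$ gives
$$
\mathbb E\sup_{u,v\in\mathcal U}|u^T\Pi u-v^T\Pi v|\le K\sqrt m/N .
$$
For a fixed $v$, the variable $v^T\Pi v$ has mean $d/N$ and variance $2dp/\{N^2(N+2)\}\le2m/N^2$. Part (b) follows. ∎

## Appendix D Proof of Theorem 3.2 and Theorem 3.3

### D.1 Fixed positive $k$

We prove Theorem 3.3.

*Upper bound.* By Lemma B.3 there is $b=b(\omega)\ge1$ such that the test $nR\le b^2/\kappa^2$ has power at least $\omega$. If $\kappa\ge b$, Theorem 3.1(a) and (A.1) bound its size by $K/\Psi_n(\kappa)$. If $\kappa<b$, that bound is trivial.

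*Lower bound.* Use (B.2) with $m=1$, so that $D=q+k$. For the null, take $\Theta=0$ and $\sigma=1$. For the alternative, draw $(\nu,a)$ from the uniform law $\mu$ on $\{1,\dots,L\}^s\times\mathcal A$, as in Lemma B.1(b). Set
$$
B=B(\nu),\qquad\Theta=a,\qquad\sigma=1/\kappa .
$$
Then $\min_i\kappa_i\ge\kappa$. Also,
$$
\mathbb E\|y\|^2=(Dn/N)\,\mathbb E\|F_Ba\|^2+D/\kappa^2\le K .
$$
So for any fixed $\delta>0$ there is a constant $y_0$ such that the event $\mathcal E=\{\|y\|\le y_0\}$ has probability at least $1-\delta$ under the alternative.

Let $\ell_{\nu,a}$ be the likelihood ratio for the parameter $(\nu,a)$. The null density of $y$ is bounded below on $\mathcal E$. Write $B'=B(\nu')$. Integrating the product of two Gaussian densities, and then using Lemmas B.2 and B.1(b), gives
$$
\begin{aligned}
\mathbb E_0[\ell_{\nu,a}\ell_{\nu',a'}1_{\mathcal E}]
&\le K\kappa^D\,\mathbb E\exp\{-\kappa^2\|H(C_Ba-C_{B'}a')\|^2/4\}\\
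&\le K\big(\kappa^{-2}+\|a-a'\|^2+\|\nu-\nu'\|_1/n\big)^{-D/2}.
\end{aligned}
$$
Since $D-q=k\ge1$, the integral of the last expression over $a'\in\mathbb R^q$ is at most $K(\kappa^{-2}+\|\nu-\nu'\|_1/n)^{-k/2}$. There are at most $Kl^{s-1}$ indices $\nu'$ with $\|\nu-\nu'\|_1=l\ge1$. Hence, for $0\le t\le s$,
$$
\iint_{\|\nu-\nu'\|_1\le tn}\mathbb E_0[\ell_{\nu,a}\ell_{\nu',a'}1_{\mathcal E}]\,d\mu\,d\mu
\le\frac K{n^s}\Big\{\kappa^k+\sum_{1\le l\le tn}l^{s-1}\Big(\kappa^{-2}+\frac ln\Big)^{-k/2}\Big\}.\tag{D.1}
$$

Let $\ell=\int\ell_{\nu,a}\,d\mu$. Taking $t=s$ and comparing the sum with the integral in (A.1) gives $\mathbb E_0[\ell^21_{\mathcal E}]\le K\Psi_n(\kappa)$. By Cauchy–Schwarz and Lemma B.5, a test of size $\alpha$ and power at least $\omega$ satisfies
$$
\omega\le\delta+\{K\alpha\Psi_n(\kappa)\}^{1/2}.
$$
Choosing $\delta=\omega/2$ proves Theorem 3.3. ∎

### D.2 Diverging $k$

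Let $k\to\infty$, and put $m=\min(p,d)$.

*Upper bound.* Suppose that $\kappa_n/\rho_n\to\infty$. Choose $i$ with $\kappa_i\ge\kappa_n$, and write $\lambda=\lambda_i$ and $\lambda_0=(pN/k)^{1/2}\ge1$. By Lemma B.3, $\lambda/\lambda_0\to\infty$ uniformly over the alternative.

The variable $\chi_p^2(\lambda)-(p/k)\chi_k^2$ has mean $\lambda$ and variance
$$
2p+4\lambda+2p^2/k\le2\lambda_0^2+4\lambda=o(\lambda^2).
$$
With probability tending to one, it exceeds $\lambda/2$ while $\chi^2_k\le2k$. In that case $T_i\ge(p+\lambda/4)/k$. Since $k\le d$, this implies $R\le d/(N+\lambda/4)$. Consequently,
$$
\frac N{\sqrt m}\Big(\frac dN-R\Big)\ge\frac d{\sqrt m}\min\Big(\frac\lambda{8N},\frac12\Big)\ge c\min\Big(\frac\lambda{\lambda_0},\sqrt d\Big)\to\infty .
$$
The second inequality uses $d\lambda_0/(N\sqrt m)\ge\{\max(p,d)/N\}^{1/2}\ge2^{-1/2}$.

By Theorem 3.1(b) and Markov's inequality, $\xi(\alpha)\ge d/N-K\sqrt m/(\alpha N)$. So the power tends to one.

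*Lower bound.* Suppose that $\kappa_n\le K\rho_n$. Use (B.2) with this $m$, so that $D\le2d$, and take $\sigma=1$ under both hypotheses. Fix $B\in\mathcal B$ and $a\in\mathcal A$. Under the alternative let $\Theta=\kappa_na\zeta^T$, with $\zeta$ uniform on $\{\pm m^{-1/2}\}^m$.

Put $\Lambda=\kappa_n^2\|HC_Ba\|^2$. The mixture likelihood ratio satisfies
$$
\mathbb E_0(\ell^2\mid Y^\circ)=\cosh(\Lambda/m)^m\le e^{\Lambda^2/(2m)}.
$$
Since $d\le qk$, we have
$$
\mathbb E\Lambda\le K\rho_n^2d\le K(pd/n)^{1/2}\le K\sqrt m .
$$
Thus $\Lambda\le K\sqrt m$ with probability at least $3/4$, under either hypothesis. By Cauchy–Schwarz on this event, a test of size $\alpha$ has power at most $1/4+K\sqrt\alpha$. The risk is therefore bounded away from zero.

### D.3 Nonpositive $k$

The risk is nonincreasing in $\kappa$, so we may assume $\kappa\ge1$. First let $k=0$. Use the construction of Section D.1 with $\delta=1/8$ and one fixed $B$. Now $D=q$, and $HC_B$ is square.

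Represent $H^TH$ as the projection onto the row space of $GP_0$, with $G$ standard Gaussian $q\times n$. By Lemma B.1(a),
$$
\det(HC_B)^2\ge c\,\frac{\det(GU_B)^2}{\det(n^{-1}GP_0G^T)}.
$$
The numerator has a fixed law with no atom at zero, and the denominator tends to one in probability. So $|\det(HC_B)|\ge c$ with probability at least $7/8$.

On this event, the conditional density of $y=HC_Ba+Z/\kappa$ given $Y^\circ$, with $a$ uniform on $\mathcal A$, is bounded uniformly in $\kappa$. The likelihood ratio is then bounded on $\mathcal E$. A test of size $\alpha$ therefore has power at most $1/4+K\alpha$, for every $\kappa\ge1$.

If $k<0$, append independent pure-noise responses to a model with $k=0$. This leaves each $\kappa_i$ unchanged and adds no information. The same bound applies.

### D.4 Completion of the proof of Theorem 3.2

Every subsequence has a further subsequence along which $k\le0$, or $k$ is a positive constant, or $k\to\infty$. We may also arrange that $\kappa_n/\rho_n$ is bounded or diverges along it. Sections D.2 and D.3 settle the cases $k\to\infty$ and $k\le0$.

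Let $k$ be a positive constant. Then $\rho_n\asymp1$ if $k\ge2s$, and $\rho_n=n^{s/k}$ otherwise. If $\kappa_n/\rho_n$ is bounded, so is $\Psi_n(\max(\kappa_n,1))$. Theorem 3.3 then keeps the risk away from zero.

If $\kappa_n/\rho_n\to\infty$, then $\Psi_n(\kappa_n)\to\infty$. For each $\omega<1$, the rejection region in Section D.1 has size tending to zero. It is therefore eventually contained in $\{R<\xi(\alpha)\}$, whose power tends to one. Since $\alpha$ is arbitrary, the risk tends to zero. ∎

## Appendix E Proof of Theorem 3.4

### E.1 Lower bound

We may assume $\kappa_n\ge1$. Use the prior of Section D.1, under which $\min_i\kappa_i\ge\kappa_n$. If $\widetilde B$ is within $r_nn$ of both $B(\nu)$ and $B(\nu')$, then $\|\nu-\nu'\|_1\le2sr_nn$.

By Cauchy–Schwarz and (D.1) with $t=2sr_n$, the average probability of success is at most
$$
\delta+\mathbb E_0\Big[1_{\mathcal E}\int\ell_{\nu,a}\,1\{\|\widetilde B-B(\nu)\|_\infty\le r_nn\}\,d\mu\Big]
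\le\delta+K\big(\kappa_n^kn^{-s}+r_n^{\,s-k/2}\big)^{1/2}.
$$
Here we used $k<2s$. The last term tends to zero, and $\delta$ is arbitrary. Lemma B.5 gives part (a).

### E.2 Upper bound

Choose $\eta=\eta_n$ with $\kappa_n\eta\to\infty$ and $n^s\eta^k\to0$. By Lemma B.3, the true dates satisfy $\max_ig_i(B)\le\eta$ with probability tending to one. The same then holds for $\widehat B$. It remains to rule out wrong dates.

Fix $B'\in\mathcal B$ and $i$. Let $w=P_0C_{B'}a^*$ for some $a^*$ with $\theta^Ta_i^*=1$, and put
$$
\mathcal T_0=\{P_0C_{B'}a:\ \theta^Ta_i=0\},\qquad \mathcal T=\mathcal T_0+\mathcal S_B,\qquad b=\operatorname{dist}(w,\mathcal T).
$$
We claim that, when $b>0$,
$$
\mathbb P(g_i(B')\le\eta)\le K(\sqrt n\,\eta/b)^k+Kn^{-s-1}.\tag{E.1}
$$

Let $\mathcal G=\{\|\Pi P_{\mathcal T}\|\le1/2\}$. A nonsingular transformation of the responses leaves $\Pi$ unchanged. Since $\mathbb E\,YP_0$ has rank at most $q$, we may assume that $\Sigma=I_p$ and that $p-q$ rows of $YP_0$ have mean zero. Keeping only those rows shows that $\Pi\preceq\widetilde\Pi$, where $\widetilde\Pi$ is a uniform projection of rank $d+q$. As $\dim\mathcal T\le2q$, Lemma B.2 with $l=s+1$ gives $\mathbb P(\mathcal G^c)\le Kn^{-s-1}$.

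Next, $g_i(B')$ is the length of the projection of $w$ onto $\mathcal N\cap\mathcal T_0^\perp$. This space has dimension at least $k$. Let $H'$ have $k$ orthonormal rows in it.

The law of $\mathcal N$ is invariant under orthogonal maps of $\mathcal V$ that fix $\mathcal T$ pointwise, because $\mathcal T\supset\mathcal S_B$. These maps preserve the event $\mathcal G$. Averaging over them gives
$$
\mathbb P(g_i(B')\le\eta,\ \mathcal G)\le\mathbb P\big(\|H'P_{\mathcal T}w+bH'v\|\le\eta,\ \mathcal G\big),
$$
where $v$ is an independent uniform unit vector in $\mathcal V\cap\mathcal T^\perp$. On $\mathcal G$, the restriction of $H'$ to this space has $k$ singular values, each at least $\sqrt3/2$. By Lemma B.2, $H'v$ has conditional density at most $Kn^{k/2}$. This proves (E.1).

Now fix $r\in(0,\varepsilon/2)$, and suppose that $B_i'$ is at least $rn$ from every true date. Each vector in $w-\mathcal T$ has entries $X_j^T\gamma_-$ on the $\lfloor rn\rfloor$ indices ending at $B_i'$, and $X_j^T\gamma_+$ on the next $\lfloor rn\rfloor$ indices. Here $\theta^T(\gamma_--\gamma_+)=1$. By C2, $b\ge c\sqrt n$, with $c$ depending on $r$.

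Summing (E.1) over all such pairs $(B',i)$ gives $Kn^s\eta^k+K/n\to0$. Thus, with probability tending to one, each $\widehat B_i$ is within $rn$ of a true date. Both sets of dates are $\varepsilon n$-separated, so this matching is one-to-one and preserves order. Hence $\|\widehat B-B\|_\infty<rn$.

Finally, let $M=s=1$ and $X_j=1$, so that $k=1$. A wrong date $B'$ divides one true segment into pieces of lengths $l=|B'-B|$ and $l'\ge\varepsilon n$. Then
$$
b^2=\theta^{-2}\,\frac{ll'}{l+l'}\ge cl .
$$
Summing (E.1) over all $B'\ne B$ gives
$$
K\sqrt n\,\eta\sum_{l=1}^nl^{-1/2}+K/n\le Kn\eta+K/n\to0 .
$$
Therefore $\mathbb P(\widehat B=B)\to1$. All bounds are uniform over $H_a^+(\kappa_n)$. ∎
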